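# Wavelet intensity estimators averaged over the resolution level: a bias that counts singularities

Claude

*Autonomous unpublished manuscript*

The hard-thresholded wavelet estimator of the intensity in Aalen's model depends on a primary resolution level, which may be any positive number. We study the average of this estimator over one octave of that level. We use Daubechies wavelets of order $r$ and measure error on an interior interval. The intensity is fixed, has $r+1$ continuous derivatives between finitely many non-degenerate break points, and its $r$th derivative has only simple zeros. Under the usual conditions on the risk set, and for thresholds $\delta\to0$ of at least the usual size, we find the integrated square error exactly to first order. The variance is that of an explicit kernel estimator. The squared bias is $\delta^2$ times a sum of universal constants, one for each break point and one for each zero of the $r$th derivative; the sizes of the jumps do not enter. If there is a break point, the best threshold gives the rate $n^{-(2r+1)/(2r+2)}$. No non-random tuning of the original estimator improves on $n^{-2r/(2r+1)}$. When the $r$th derivative has a zero, neither does cycle spinning with the same range of thresholds.

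*Keywords:* counting process; cycle spinning; equivalent kernel; mean integrated square error; resolution level; wavelet thresholding

## 1. Introduction

Wavelet thresholding is valued for its tolerance of discontinuities. Hall and Patil (1995) made this tolerance precise for densities, and Patil and Wood (2004) did so for the intensity $\alpha$ of a counting process. For a wavelet of order $r$ and a sufficiently large primary resolution level $p$, the latter authors showed that the mean integrated square error (MISE) satisfies

$$\mathrm{MISE}\sim C'n^{-1}p+C''p^{-2r}\int(\alpha^{(r)})^2. \tag{1.1}$$

The smooth part of $\alpha$ supplies all the bias, jumps do not appear, and the best order is $n^{-2r/(2r+1)}$.

In both papers $p$ is a real number, not necessarily a power of 2. This freedom has been used for tuning; see Hall and Nason (1997) and Hall and Penev (2001). We ask what happens if it is used for averaging. Doubling $p$ gives back the same wavelets, apart from the coarsest level, so it is natural to average over one octave with weight $\mathrm dp/p$.

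The answer reverses the roles in (1.1). Consider a fixed, non-degenerate, piecewise $C^{r+1}$ intensity on an interior interval, and a threshold $\delta\to0$ of at least the usual size. We show that the average has

$$\mathrm{MISE}\sim Vn^{-1}\delta^{-2/(2r+1)}+B\delta^2. \tag{1.2}$$

The smooth part now determines the variance constant $V$. The bias constant $B$ is a weighted count of the break points of $\alpha$ and the zeros of $\alpha^{(r)}$, with weights that depend only on the wavelet. At the usual threshold, (1.2) is already of smaller order than the minimum of (1.1). At a suitable larger threshold it is smaller by a power of $n$.

The closest earlier method is cycle spinning (Coifman and Donoho 1995), which averages over translations. Bruce *et al.* (1999) studied its advantages by simulation. We show that, for hard thresholding, translations are not enough: when $\alpha^{(r)}$ has a zero, cycle spinning with these thresholds does not even reach $n^{-2r/(2r+1)}$. That averaging over grids cancels the leading bias of a *linear* estimator is familiar from Scott (1985). That averaging can smooth a hard decision is the theme of Bühlmann and Yu (2002). Averkamp and Houdré (2005) related a block-thresholded Haar estimator to a variable-bandwidth kernel estimator, and Hall *et al.* (1996) studied the effect of many discontinuities on unaveraged estimators. We know of no earlier exact risk formula for an averaged hard-thresholding estimator.

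Section 2 states the results. Section 3 contains lemmas, and Section 4 the proofs of the theorems.

## 2. Main results

### 2.1. Wavelet transform

Let $\phi$ and $\psi$ be a Daubechies (1992) scaling function and wavelet of order $r\ge1$; the Haar case is $r=1$. Both are bounded, and after integer translations both have support $[0,\nu]$, where $\nu=2r-1$. The moments of $\psi$ of order below $r$ vanish, and $\kappa=(r!)^{-1}\int x^r\psi(x)\,\mathrm dx\ne0$.

For real $s>0$ and integer $j$, put $\phi_{sj}(t)=s^{1/2}\phi(st-j)$ and $\psi_{sj}(t)=s^{1/2}\psi(st-j)$. For each $a>0$, the $\phi_{aj}$ and the $\psi_{sj}$ with $s\in\{a,2a,4a,\dots\}$ form an orthonormal basis. Write $\ell=\log2$, $\theta=2/(2r+1)$ and

$$\Gamma(x)=\int\psi(y)\psi(x+y)\,\mathrm dy,\qquad \Psi_m(y)=\frac1{m!}\int_y^\infty(x-y)^m\psi(x)\,\mathrm dx\quad(0\le m<r).$$

Each $\Psi_m$ is continuous and vanishes outside $[0,\nu]$. Also $\int\Psi_{r-1}=\kappa$, and $\int f\psi=\int f^{(r)}\Psi_{r-1}$ for $f\in C^r[0,\nu]$. Put $\bar x=\kappa^{-1}\int x\Psi_{r-1}(x)\,\mathrm dx$. We write $\|\cdot\|$ for the norm in $L^2(\mathbb R)$.

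### 2.2. Wavelet-based estimators

We observe a counting process $N_n$ and a process $Y_n\ge0$ on $[0,1]$, with $\mathrm dN_n=\alpha Y_n\,\mathrm dt+\mathrm dM_n$ for a martingale $M_n$. The function $\alpha$ is bounded and non-negative, and is taken to be zero outside $[0,1]$. With $J_n=1(Y_n>0)$ and $0/0=0$, define

$$\hat A(f)=\int_0^1f\,\frac{J_n}{Y_n}\,\mathrm dN_n,\qquad \hat b_{sj}=\hat A(\psi_{sj}),\qquad b_{sj}=\int\alpha\psi_{sj}.$$

Let $\eta(x)=x1(|x|>\delta)$. The estimator of Patil and Wood (2004) with primary resolution $a$ is

$$\hat\alpha_a=\sum_j\hat A(\phi_{aj})\phi_{aj}+\sum_{i=0}^{q-1}\sum_j\eta(\hat b_{2^ia,j})\psi_{2^ia,j}.$$

Our subject is the average

$$\tilde\alpha=\frac1\ell\int_p^{2p}\hat\alpha_a\,\frac{\mathrm da}a. \tag{2.1}$$

For comparison, let $\bar\alpha$ be the cycle-spun estimator. It is obtained by translating every basis function in $\hat\alpha_p$ by $z$ and averaging over $z\in[0,1/p]$.

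### 2.3. Assumptions

For $Y_n$ we adopt the five conditions of Patil and Wood (2004).

- (A1) $Y_n$ is predictable.
- (A2) The non-zero values of $Y_n$ are bounded below by a positive constant.
- (A3) $u(t)=\mathrm E\{Y_n(t)/n\}$ is a fixed, continuous, positive function on $[0,1]$.
- (A4) $\sup_t\mathrm E|n^{-1}Y_n(t)-u(t)|^k=O(n^{-k/2})$ for every $k>0$.
- (A5) $P\{\inf_tY_n(t)<\lambda_0n\}=O(n^{-1})$ for some $\lambda_0>0$.

Error is measured on a compact interval $I\subset(0,1)$ of positive length. We assume the following of $\alpha$ on a neighbourhood of $I$.

- (B1) Apart from finitely many *break points*, $\alpha$ has $r+1$ continuous derivatives, and these have one-sided limits at the break points.
- (B2) At each break point $\tau$, the lowest derivative that jumps has order $m(\tau)\in\{0,\dots,r-1\}$, and both limits $\alpha^{(r)}(\tau\pm)$ are non-zero.
- (B3) The zeros of $\alpha^{(r)}$ are simple. Neither endpoint of $I$ is such a zero or a break point.

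The break points and the zeros of $\alpha^{(r)}$ in $I$ are called *special points*, and they form a finite set $\Sigma$. The condition on the tuning parameters is as follows.

- (C) The number $p\ge1$ is fixed. The quantity $Q=2^qp$ satisfies $n^{-1}Q\log n\to0$ and $n^{-(2r+1)/(2r+2)}Q\to\infty$. Finally, $\delta\to0$ and $\delta\ge C_1(n^{-1}\log n)^{1/2}$, where
$$C_1>C_0=2\{r\sup\alpha/((2r+1)\lambda_0)\}^{1/2}.$$

The constant $C_0$ is that of Patil and Wood.

### 2.4. Main results

The variance will be expressed through the kernel

$$K(x)=\frac1\ell\Big\{\int_0^1\Gamma(sx)\,\mathrm ds+\theta\,\Gamma(x)\Big\}. \tag{2.2}$$

It is bounded, and it vanishes outside $[-\nu,\nu]$ because $\int_0^\infty\Gamma=0$.

For the bias, let $\rho(x)=x1(|x|\le1)$ and introduce the *profiles*

$$w_m=s^{-m-1/2}\Psi_m(y),\qquad w_*=s^{-r-3/2}(\bar x-y),$$
$$w_+=s^{-r-1/2}1(y\le0),\qquad w_-=s^{-r-1/2}1(y\ge\nu).$$

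Each profile $w$ defines a function

$$F(v)=\frac1\ell\int_0^\infty\!\!\int\rho\{w(s,y)\}\,\psi(sv+y)\,\mathrm dy\;s^{-1/2}\mathrm ds,\qquad v\ne0, \tag{2.3}$$

to which we give the same subscript. Put

$$B_m=\|F_m\|^2+\|F_+\|^2+\|F_-\|^2,\qquad B_*=\|F_*\|^2.$$

These constants depend only on $\psi$, and the proof of Theorem 2.1 shows that they are finite. For $v>0$ we have $F_+(v)=-\ell^{-1}v^r\int_v^\infty x^{-r-1}\Psi_0(x)\,\mathrm dx$, so $B_m>0$.

**Theorem 2.1.** *Assume* (A1)–(A5), (B1)–(B3) *and* (C). *Let $n_m$ be the number of break points of order $m$ in $I$, and $n_*$ the number of zeros of $\alpha^{(r)}$ in $I$. Define*

$$V=\|K\|^2\int_I|\kappa\alpha^{(r)}|^\theta\,\frac\alpha u,\qquad B=\sum_{m=0}^{r-1}n_mB_m+n_*B_*.$$

*Then*

$$\mathrm E\Big|\int_I(\tilde\alpha-\alpha)^2-\big(Vn^{-1}\delta^{-\theta}+B\delta^2\big)\Big|=o\big(n^{-1}\delta^{-\theta}+\delta^2\big). \tag{2.4}$$

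**Remark 2.1** *Choice of threshold.* For $\delta=C_1(n^{-1}\log n)^{1/2}$, the theorem gives

$$\mathrm{MISE}\sim VC_1^{-\theta}\,n^{-2r/(2r+1)}(\log n)^{-1/(2r+1)}.$$

This requires no tuning of $p$. If $B>0$, in particular if there is a break point, the best threshold allowed by (C) satisfies $\delta^{2+\theta}\sim V/\{(2r+1)Bn\}$. It gives

$$\mathrm{MISE}\sim(2r+2)B\Big\{\frac V{(2r+1)Bn}\Big\}^{(2r+1)/(2r+2)}.$$

**Remark 2.2** *Why the bias is a count.* At each special point, $\alpha$ is to leading order a homogeneous function, modulo polynomials. Changing its amplitude is equivalent to a dilation, and the average (2.1) is asymptotically insensitive to dilations. A break point has three contributions, from the wavelets that straddle it and from those on either side.

**Remark 2.3** *The equivalent kernel.* The proof shows that the random part of $\tilde\alpha$ is asymptotically that of the kernel estimator of Ramlau-Hansen (1983), with kernel $K$ and local bandwidth $\{\delta/|\kappa\alpha^{(r)}(t)|\}^\theta$. The first term of (2.2) comes from the retained coefficients. The second comes from the decisions to retain them: noise moves the scale at which the coefficients cross the threshold, and to first order it does so linearly.

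The next theorem shows that these gains are not available without averaging, and in general not from averaging over translations.

**Theorem 2.2.** *Assume* (A1)–(A5) *and* (B1)–(B3). *There is $c>0$ such that the following hold for large $n$.*

(i) *For arbitrary non-random $p\ge1$, $q\ge0$ and $\delta\ge0$, possibly depending on $n$,*
$$\mathrm E\int_I(\hat\alpha_p-\alpha)^2\ge cn^{-2r/(2r+1)}.$$

(ii) *Under* (C), $\mathrm E\int_I(\hat\alpha_p-\alpha)^2\ge c\delta^{2-\theta}$.

(iii) *Under* (C), *if $n_*\ge1$, then $\mathrm E\int_I(\bar\alpha-\alpha)^2\ge cn^{-1/2}\delta^{1-\theta}$. This is of larger order than $n^{-2r/(2r+1)}$.*

**Remark 2.4** *Scope.* The results concern a fixed intensity and a given wavelet. They are not minimax statements, and a wavelet of higher order could also exploit the extra derivative in (B1). We do not treat the endpoints 0 and 1, data-driven thresholds, or discretization of the integral in (2.1).

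### 2.5. An example

Suppose that $\alpha$ is the breakdown rate of a machine and $Y_n$ is the number of machines at work, as in Patil and Wood (2004), and that (A1)–(A5) hold. Let $\alpha$ have $n_0\ge1$ jumps in $I$, with non-zero slopes on both sides, and $n_*\ge1$ non-degenerate turning points, and otherwise satisfy (B1)–(B3) with $r=1$.

For the Haar wavelet, $|\kappa|=1/4$. Also $\Gamma(x)=1-3|x|$ for $|x|\le1/2$, and $\Gamma(x)=|x|-1$ for $1/2\le|x|\le1$. Integration gives $\|K\|^2=\ell^{-2}(173/54-10\ell/3)\approx1.859$. Hence, under (C),

$$\mathrm E\int_I(\tilde\alpha-\alpha)^2\sim\frac{\|K\|^2}{n\delta^{2/3}}\int_I\Big|\frac{\alpha'}4\Big|^{2/3}\frac\alpha u+(n_0B_0+n_*B_*)\delta^2.$$

A threshold of order $n^{-3/8}$ gives the rate $n^{-3/4}$. Neither $\hat\alpha_p$ nor, under (C), $\bar\alpha$ improves on $n^{-2/3}$.

## 3. Auxiliary results

Write

$$\sigma=n^{-1/2},\qquad S=\delta^{-\theta},\qquad R=\sigma^2S+\delta^2.$$

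Note that $R\ge cn^{-(2r+1)/(2r+2)}$ for every $\delta$. The norm in $L^k(P)$ is $\|\cdot\|_k$, and that in $L^2(I)$ is $\|\cdot\|_I$. Constants $c$ and $C$ do not depend on $n$, on the point or coefficient considered, or on the auxiliary parameters $A$, $L$ and $\epsilon$.

### 3.1. The noise

Lemma 3.1 of Patil and Wood (2004) gives, uniformly in $t$ and for every $k>0$,

$$P(Y_n=0)=O(n^{-k}),\qquad \mathrm E(nJ_n/Y_n)^k=O(1),\qquad \mathrm E|nJ_n/Y_n-1/u|=o(1). \tag{3.1}$$

We use two inequalities for a bounded predictable process $H$. Rosenthal's inequality (Wood 1999) states that, for $k\ge2$,

$$\mathrm E\Big|\int H\,\mathrm dM_n\Big|^k\le C_k\Big\{\mathrm E\Big(\int H^2\alpha Y_n\Big)^{k/2}+\mathrm E\int|H|^k\alpha Y_n\Big\}.$$

Bernstein's inequality (see van de Geer 1995) states that, if $|H|\le h$ and $\int H^2\alpha Y_n\le v$ for constants $h$ and $v$, then

$$P\Big(\Big|\int H\,\mathrm dM_n\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2hx/3}\Big).$$

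Put $\Xi(f)=\hat A(f)-\int f\alpha$ and $f^{t,s}=s^{1/2}f\{s(\cdot-t)\}$.

**Lemma 3.1.** *Let $f$ be bounded with compact support.*

(i) *We have $\|\Xi(f)\|_2\le C\sigma\|f\|$. If $f$ is supported in a fixed interval on which $\alpha$ is bounded away from zero, then also $\|\Xi(f)\|_2\ge c\sigma\|f\|$ for large $n$.*

(ii) *For each $k$, $\|\Xi(f^{t,s})\|_k=O(\sigma)$ uniformly in $t$ and $s\le n$. Suppose that $s\to\infty$, $s/n\to0$, and $t$ tends to a continuity point $t_0\in(0,1)$ of $\alpha$. Then $\Xi(f^{t,s})/\sigma$ is asymptotically normal with mean zero and variance $\|f\|^2\alpha(t_0)/u(t_0)$. The convergence is joint over finitely many $f$ and $t_0$, and distinct points $t_0$ give independent limits.*

(iii) *Under* (C) *there is $\gamma\in(0,1/2)$ such that $\xi=\Xi(\psi^{t,s})$ satisfies*
$$Q\,\mathrm E[\xi^21\{|\xi|>(1-\gamma)\delta\}]=o(R),$$
*uniformly in $t$ and $s\le Q$.*

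**Proof.** We have $\Xi(f)=\int fJ_nY_n^{-1}\,\mathrm dM_n-\int f\alpha(1-J_n)$. By (3.1), every $L^k(P)$ norm of the last term is $O(n^{-2}\|f\|)$. The martingale isometry and (3.1) now give (i).

For $f^{t,s}$, the two terms in Rosenthal's inequality are $O(n^{-k/2})$ and $O(n^{1-k}s^{k/2-1})$. This gives the moment bound in (ii). By (3.1), $n$ times the predictable variation converges in mean to the stated variance. The Lyapunov term $n^2\mathrm E\int(f^{t,s})^4\alpha(J_n/Y_n)^3$ is $O(s/n)$. The martingale central limit theorem (Andersen *et al.* 1993, Section II.5) and the Cramér–Wold device complete (ii).

For (iii), outside the event in (A5) we have $\xi=\int\psi^{t,s}1(Y_n\ge\lambda_0n)Y_n^{-1}\,\mathrm dM_n$. Since $n^{-1}Q\log n\to0$, Bernstein's inequality gives, for fixed $x>0$,

$$P\{|\xi|>x\sigma(\log n)^{1/2}\}\le2n^{-\{1+o(1)\}x^2\lambda_0/(2\sup\alpha)}+O(n^{-1}).$$

Choose $\gamma$ with $(1-\gamma)C_1>C_0$. If $\delta\le\sigma\log n$, take $x=(1-\gamma)C_1$. Hölder's inequality and (ii) then bound the quantity in (iii) by $O(n^{-2r/(2r+1)-\epsilon})$ for some $\epsilon>0$, which is $o(\sigma^2S)$. If $\delta>\sigma\log n$, take $x$ large. The bound becomes $O(n^{-1+\epsilon})$ for every $\epsilon>0$, which is $o(R)$. □

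Consider a coefficient $b$ at a scale $s\le Q$, with estimate $\hat b=b+\xi$. Write

$$\eta(\hat b)-\eta(b)=\xi1(|b|>\delta)+\chi,\qquad \chi=\hat b\,\{1(|\hat b|>\delta)-1(|b|>\delta)\}. \tag{3.2}$$

Then $|\chi|\le(\delta+|\xi|)1(|\xi|\ge||b|-\delta|)$. By the Cauchy–Schwarz and Markov inequalities,

$$\|\chi\|_2\le C\delta\min\{1,\sigma^2(|b|-\delta)^{-2}\}. \tag{3.3}$$

If $|b|\le\gamma\delta$, then $|\chi|\le2|\xi|1\{|\xi|>(1-\gamma)\delta\}$. So, uniformly over such coefficients,

$$Q\,\mathrm E\chi^2=o(R). \tag{3.4}$$

### 3.2. The averaging operator

On the indices $(s,j)$, $s\ge p$, define a measure $\mu$ and an operator $T$ by

$$\int e\,\mathrm d\mu=\frac1\ell\int_p^\infty\sum_je_{sj}\,\frac{\mathrm ds}s,\qquad Te=\int e_{sj}\psi_{sj}\,\mathrm d\mu.$$

The function $Te$ is an average over $a\in[p,2p]$ of orthonormal expansions. Jensen's inequality therefore gives

$$\|Te\|^2\le\int e^2\,\mathrm d\mu. \tag{3.5}$$

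Given $t\in I$, we can describe an index by its *coordinates about $t$*, namely $s$ and $y=st-j$. Its wavelet is then $s^{1/2}\psi\{s(\cdot-t)+y\}$. We write $b_t(s,y)$ and $\xi_t(s,y)$ for the coefficient and the noise of this function, for all real $s>0$ and $y$.

For fixed $j$, change variables from $s$ to $y$. This gives $\mathrm d\mu=(\ell s)^{-1}\omega(\mathrm ds)\,\mathrm dy$, where $\omega=\omega_{t,y}$ puts mass $1/t$ at each point of $t^{-1}(\mathbb Z+y)\cap[p,\infty)$. Hence

$$Te(t)=\frac1\ell\int_0^\nu\psi(y)\int s^{-1/2}e\;\omega(\mathrm ds)\,\mathrm dy. \tag{3.6}$$

The $\omega$-measure of a subinterval of $[p,\infty)$ differs from its length by at most $1/t\le C$. So for non-negative monotone $f$ on such an interval,

$$\Big|\int f\,\mathrm d\omega-\int f\,\mathrm ds\Big|\le C\sup f. \tag{3.7}$$

In particular, as $\Lambda\to\infty$, the image of $\mu$ in the coordinates $(s/\Lambda,y)$ converges vaguely to $\mu_\infty=(\ell s)^{-1}\mathrm ds\,\mathrm dy$.

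### 3.3. Some lemmas on the coefficients

**Lemma 3.2.** *There is $\beta>0$ such that, for $0\le m<r$ and $x>0$, the set $\{y\in[0,\nu]:|\Psi_m(y)|\le x\}$ has Lebesgue measure at most $Cx^\beta$.*

**Proof.** We use the local linear independence of the translates of $\phi$ (Meyer 1991; Lemarié and Malgouyres 1991): no non-trivial combination of $\phi(\cdot+k)$, $0\le k<\nu$, vanishes on a subinterval of $[0,1]$.

Let $\mathcal U$ be the finite-dimensional space of $(m+1)$-fold primitives of such combinations on $[0,1]$, with the supremum norm. By the refinement equation, the maps $f\mapsto f(\cdot/2)$ and $f\mapsto f\{(\cdot+1)/2\}$ send $\mathcal U$ into itself. Both are injective. Indeed, if $f$ vanishes on half of $[0,1]$, then $f^{(m+1)}=0$ throughout, so $f$ is a polynomial and hence zero. Each map therefore reduces norms by a factor no smaller than some $c\in(0,1)$.

The unit sphere of $\mathcal U$ is equicontinuous. So there is $k$ such that every $f\in\mathcal U$ satisfies $|f|\ge\|f\|_\infty/2$ on some dyadic interval of length $2^{-k}$. Apply this again on each of the remaining intervals, and repeat. After $l$ steps, $|f|\ge c^{kl}\|f\|_\infty/2$ outside a set of measure $(1-2^{-k})^l$. This is a bound of the required form for each non-zero $f\in\mathcal U$.

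Finally, $\psi=\sum_{k=0}^\nu g_k\phi(2\cdot-k)$ with $g_0g_\nu\ne0$. For $0\le i<2\nu$, the function $\Psi_m\{(\cdot+i)/2\}$ belongs to $\mathcal U$. It is non-zero, because its $(m+1)$th derivative involves $g_0$ if $i<\nu$ and $g_\nu$ otherwise. □

For $t\in I\setminus\Sigma$ put

$$g(t)=\kappa\alpha^{(r)}(t),\qquad d(t)=\min\{1,\operatorname{dist}(t,\Sigma)\},\qquad s_t=(|g(t)|/\delta)^\theta.$$

Then $|g(t)|s_t^{-r-1/2}=\delta$ and $s_t\le CS$. By (B1)–(B3), $|g|\ge cd$.

**Lemma 3.3.** *There is $k_0\ge1$ such that, for $t\in I\setminus\Sigma$, $y\in[0,\nu]$ and $sd(t)\ge k_0$,*

$$b_t(s,y)=g(t)s^{-r-1/2}(1+\epsilon_1),\qquad s\,\frac{\partial}{\partial s}\log|b_t(s,y)|=-(r+\tfrac12)+\epsilon_2,$$

*where $|\epsilon_1|,|\epsilon_2|\le C/\{sd(t)\}\le1/2$.*

**Proof.** For large $k_0$ the wavelet is supported in one smooth piece, and

$$b_t(s,y)=s^{-r-1/2}\int\alpha^{(r)}\{t+(x-y)/s\}\Psi_{r-1}(x)\,\mathrm dx. \tag{3.8}$$

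The integral is $g(t)+O(1/s)$, and its derivative in $s$ is $O(s^{-2})$. Now use $|g|\ge cd$. □

From now on we consider only indices whose wavelet has support meeting $I$. Put $k_1=k_0+\nu$ and fix a large constant $s_0\ge k_0$. An index is called

- *coarse* if $s\le s_0$;
- *near* $\tau\in\Sigma$ if $s>s_0$ and $|s\tau-j|\le k_1$;
- *far* otherwise.

For large $s_0$, an index is near at most one special point. Suppose that $t\in I$ lies in the support of the wavelet. If the index is far, then $sd(t)\ge k_0$. Conversely, the index is far if $sd(t)>k_2=\max(k_1+\nu,s_0)$. By dominated convergence, for every fixed $s_1$,

$$\mu\{s\le s_1,\ 0<|b|\le2\delta\}\to0. \tag{3.9}$$

We divide the indices near $\tau$ into *families*, using coordinates about $\tau$. Each family has a critical scale $\Lambda$ and a profile $w$. At a break point of order $m$, let $\Delta$ be the jump of $\alpha^{(m)}$.

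| Point | Family | Critical scale | Profile |
|---|---|---|---|
| break point | straddling, $0<y<\nu$ | $\delta\Lambda^{m+1/2}=\lvert\Delta\rvert$ | $w_m$ |
| break point | right, $y\le0$ | $\delta\Lambda^{r+1/2}=\lvert g(\tau+)\rvert$ | $w_+$ |
| break point | left, $y\ge\nu$ | $\delta\Lambda^{r+1/2}=\lvert g(\tau-)\rvert$ | $w_-$ |
| zero of $g$ | all near indices | $\delta\Lambda^{r+3/2}=\lvert g'(\tau)\rvert$ | $w_*$ |

**Lemma 3.4.** *Within each family, the following hold for $L\ge1$.*

(i) *$b_\tau(\Lambda s,y)/\delta\to\pm w(s,y)$ uniformly for $L^{-1}\le s\le L$, with a fixed sign.*

(ii) $\int_{s>L\Lambda}b^2\,\mathrm d\mu\le C\delta^2/L$.

(iii) $\lim_{L\to\infty}\limsup_n\mu\{s<\Lambda/L,\ 0<|b|\le2\delta\}=0$.

(iv) $\lim_{\epsilon\to0}\limsup_n\mu\{||b|-\delta|\le\epsilon\delta\}=0$.

**Proof.** At a break point, $\alpha(\tau+v)$ is the sum of a polynomial of degree at most $m$, the function $\Delta v^m1(v>0)/m!$, and a remainder $O(|v|^{m+1})$. So in the straddling family

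$$b=\Delta s^{-m-1/2}\Psi_m(y)+O(s^{-m-3/2}). \tag{3.10}$$

For the other families use (3.8) with $t=\tau$. These expansions give (i). They also give $|b|\le C\delta(\Lambda/s)^{1/2}$ for $s\ge\Lambda$. There are boundedly many $j$ for each $s$, so (ii) follows.

We prove (iii) separately for each type of family. In a right or left family, $|b|\ge c\delta(\Lambda/s)^{r+1/2}$, so the set is empty for large $L$.

In a straddling family, (3.10) and $|b|\le2\delta$ imply $|\Psi_m(y)|\le2(s/\Lambda)^{m+1/2}+C/s$. Apply Lemma 3.2 on each octave of $s$ between $s_1$ and $\Lambda/L$, and sum. The resulting measure is at most $C(L^{-\beta/2}+s_1^{-\beta})$. Now use (3.9) and let $s_1\to\infty$.

At a zero of $g$, fix $j$. Then $s$ ranges over an interval of bounded length, on which $s\asymp j$. The function

$$s\mapsto s^{r+1/2}b_{sj}=\int\alpha^{(r)}\{(x+j)/s\}\Psi_{r-1}(x)\,\mathrm dx$$

has derivative $-s^{-1}\{\tau g'(\tau)+o(1)\}$ as $s\to\infty$. So, if $s_0$ is large, $|b_{sj}|\le2\delta$ only on a set of $s$ of length at most $C\delta j^{r+3/2}$. This set has $\mu$-measure at most $C\delta j^{r+1/2}$. Summing over $j\le C\Lambda/L$ gives the bound $CL^{-r-3/2}$.

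For (iv), the scales outside $[\Lambda/L,L\Lambda]$ are controlled by (ii) and (iii). On the remaining scales use (i) and vague convergence. Here $\mu_\infty\{|w|=1\}=0$, since for each $y$ at most one $s$ has $|w(s,y)|=1$. □

## 4. Proofs of theorems

**Proof of Theorem 2.1.** Define

$$D=T[b-\eta(b)],\qquad X(t)=\Xi\big[s_tK\{s_t(\cdot-t)\}\big].$$

Steps 1 and 2 show that

$$\mathrm E\|\tilde\alpha-\alpha-X+D\|_I^2=o(R). \tag{4.1}$$

Step 3 evaluates $D$, and Step 4 combines the results.

*Step 1: reduction to the far indices.* Expand $\alpha$ in the basis with primary resolution $a$, and average over $a$. This gives

$$\tilde\alpha-\alpha=\frac1\ell\int_p^{2p}\sum_j\Xi(\phi_{aj})\phi_{aj}\frac{\mathrm da}a+T[\{\eta(\hat b)-\eta(b)\}1(s<Q)]-T[\eta(b)1(s\ge Q)]-D.$$

The first term has mean square norm $O(\sigma^2)$. At a large scale $s$ there are $O(1)$ straddling coefficients, of size $O(s^{-1/2})$, and $O(s)$ others, of size $O(s^{-r-1/2})$. By (3.5), the third term therefore has squared norm $O(1/Q)=o(R)$ on $I$.

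In the second term use (3.2). The coarse and near indices with $s<Q$ have measure $O(\log n)$. By (3.3) and (3.5), their contribution has mean square norm at most

$$C\sigma^2\log n+C\delta^2\mu\{\text{coarse or near},\ ||b|-\delta|\le\epsilon\delta\}+C\delta^2\Big(\frac\sigma{\epsilon\delta}\Big)^4\log n.$$

This is $o(R)$ by (3.9), Lemma 3.4(iv) and $(\sigma/\delta)^2=O(1/\log n)$, on letting $n\to\infty$ and then $\epsilon\to0$.

The far indices with $s<Q$ have measure $O(Q)$. By (3.4), those with $|b|\le\gamma\delta$ also contribute $o(R)$. The other far indices have $s\le CS<Q$. It remains to compare $X$ with $Z_1+Z_2$, where

$$Z_1=T[\xi1(\text{far},|b|>\delta)],\qquad Z_2=T[\chi1(\text{far},|b|>\gamma\delta)].$$

*Step 2: linearization.* We first bound these functions uniformly in $t\in I\setminus\Sigma$, using (3.6), Minkowski's inequality and Lemma 3.3. Only scales $s\le Cs_t$ contribute, so $\|Z_1(t)\|_2\le C\sigma S^{1/2}$. By (3.3), the part of $Z_2(t)$ with $|b|>2\delta$ has norm at most $C(\sigma/\delta)\sigma S^{1/2}$.

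On the remaining range $\gamma\delta<|b|\le2\delta$, the function $|b_t(\cdot,y)|$ is decreasing, $s\asymp s_t\ge c$, and $|\partial b_t/\partial s|\asymp\delta/s_t$. By (3.3) and (3.7), the part of this range on which $||b|-\delta|\ge A\sigma$, where $A\ge0$, contributes at most

$$C\delta s_t^{-1/2}\Big\{\frac{s_t\sigma}{(1+A)\delta}+1\Big\}=C\Big\{\frac{\sigma s_t^{1/2}}{1+A}+\delta s_t^{-1/2}\Big\}. \tag{4.2}$$

Taking $A=0$ shows that $\|Z_2(t)\|_2\le CR^{1/2}$. Lemma 3.1(ii) gives $\|X(t)\|_2\le CR^{1/2}$. By dominated convergence, (4.1) will follow if

$$\|Z_1(t)+Z_2(t)-X(t)\|_2=o(R^{1/2})$$

for each fixed $t\in I\setminus\Sigma$.

Fix such a $t$. Call a term *negligible* if its $L^2(P)$ norm is $o(R^{1/2})$; note that $\delta S^{-1/2}$ is negligible. Replacing $\psi$ by $-\psi$ if necessary, assume that $g(t)>0$. All indices in (3.6) with $s>k_2/d(t)$ are far. By Lemma 3.3, $b_t(\cdot,y)$ crosses $\delta$ at a scale $s_t+O(1)$.

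Consequently $Z_1(t)=s_t^{1/2}\Xi(f_n^{t,s_t})$, where

$$f_n(v)=\frac1\ell\int\psi(y)\int\psi(sv+y)\,\omega'(\mathrm ds)\,\mathrm dy.$$

Here $\omega'$ is a lattice measure of mesh $1/(ts_t)$, with masses equal to the mesh, restricted to a range of $s$ that tends to $(0,1)$. The map $s\mapsto\psi(s\,\cdot+y)$ is continuous into $L^2$, and its norm $s^{-1/2}$ is integrable at zero. So $f_n\to\ell^{-1}\int_0^1\Gamma(s\,\cdot)\,\mathrm ds$ in $L^2$. By Lemma 3.1(i), $Z_1(t)$ agrees with the part of $X(t)$ arising from the first term of (2.2), up to a negligible term.

We turn to $Z_2(t)$. Fix $A\ge1$. For $y\in[0,\nu]$, let $W$ be the interval of scales near $s_t$ on which $|b_t(s,y)-\delta|\le A\sigma$. The estimates below are uniform in $y$. By (4.2), scales outside $W$ contribute at most $CR^{1/2}/A$, plus a negligible term. On $W$,

$$s/s_t\to1,\qquad \frac{\partial b_t}{\partial s}\sim-\frac\delta{\theta s_t},\qquad \delta\int_Ws^{-1/2}\omega(\mathrm ds)=O(AR^{1/2}). \tag{4.3}$$

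So any change in $\chi$ whose $L^2(P)$ norm is $o(\delta)$, uniformly on $W$, has a negligible effect. In particular we may replace $\chi$ by $\delta\{1(b+\xi>\delta)-1(b>\delta)\}$, since the difference is at most $2|\hat b-\delta|$.

Next we freeze the noise at $\xi^*=\xi_t(s_t,y)$. Dilation is continuous in $L^2$, so Lemma 3.1(i) gives $\sup_W\|\xi-\xi^*\|_2\le\epsilon_n^2\sigma$ for some positive $\epsilon_n\to0$. Now

$$|1(b+\xi>\delta)-1(b+\xi^*>\delta)|\le1(|\xi-\xi^*|>\epsilon_n\sigma)+1(|b+\xi^*-\delta|\le\epsilon_n\sigma).$$

The first indicator on the right has $L^2(P)$ norm at most $\epsilon_n$. For every outcome, the second selects an interval of $s\in W$ of length $O(\epsilon_nS\sigma/\delta)$, and so contributes $O(\epsilon_n\sigma S^{1/2}+\delta S^{-1/2})$. Both effects are negligible.

Finally, $1(b+\xi^*>\delta)-1(b>\delta)$ is the indicator of the scales at which $b$ lies between $\delta$ and $\delta-\xi^*$, multiplied by the sign of $\xi^*$. Let $[\xi^*]$ denote $\xi^*$ truncated to $[-A\sigma,A\sigma]$. By (4.3) and (3.7),

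$$\delta\int_Ws^{-1/2}\{1(b+\xi^*>\delta)-1(b>\delta)\}\,\omega(\mathrm ds)=\{1+o(1)\}\theta s_t^{1/2}[\xi^*]+O(\delta S^{-1/2}).$$

Also $\|\xi^*-[\xi^*]\|_2\le C\sigma/A$. Let $n\to\infty$ and then $A\to\infty$. Up to a negligible term, $Z_2(t)$ equals

$$\frac\theta\ell\,s_t^{1/2}\int\psi(y)\xi_t(s_t,y)\,\mathrm dy=\frac\theta\ell\,\Xi\big[s_t\Gamma\{s_t(\cdot-t)\}\big].$$

This is the part of $X(t)$ arising from the second term of (2.2). Thus (4.1) holds.

*Step 3: the bias.* We show that, with one term for each family,

$$\Big\|\delta^{-1}D-\sum\pm\Lambda^{1/2}F\{\Lambda(\cdot-\tau)\}\Big\|_I\to0. \tag{4.4}$$

Recall that $\delta^{-1}D=T[\rho(b/\delta)]$. The coarse indices contribute $o(1)$, by (3.5) and (3.9).

Consider a straddling family. By (3.5) and Lemma 3.4(ii) and (iii), the scales outside $[\Lambda/L,L\Lambda]$ contribute a function whose norm tends to zero as $n\to\infty$ and then $L\to\infty$. On the remaining scales, use the variables $s/\Lambda$ and $v=\Lambda(t-\tau)$. By Lemma 3.4(iv) and (3.5), we may replace $\rho$ by a continuous function at an arbitrarily small cost. The wavelet $s^{1/2}\psi(s\,\cdot+y)$ is a continuous $L^2$-valued function of $(s,y)$.

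Lemma 3.4(i) and vague convergence now show that these scales give, in the $L^2$ limit, the integral (2.3) for $\pm F_m$ restricted to $L^{-1}\le s\le L$. The bound on the omitted scales shows that these restricted integrals converge in $L^2$ as $L\to\infty$. Hence $F_m\in L^2$, and the family contributes its term in (4.4).

Let $D_0$ be the contribution to $D$ of the far indices and the non-straddling families. Give each such family a *window*. This is $0<\pm(t-\tau)\le A/\Lambda$ for a right or left family, and $|t-\tau|\le A/\Lambda$ for a zero of $g$.

Inside a window put $t=\tau+v/\Lambda$. By (3.8), for non-straddling indices,

$$b_t(\Lambda s,y)/\delta\to\pm w(s,y-sv),$$

locally uniformly in $s>0$. The straddling indices, which are omitted, are precisely those for which the indicator in $w_\pm(s,y-sv)$ is zero. For given $v$ and $y$, the function $\rho\{w(s,y-sv)\}$ has finitely many discontinuities in $s$. After rescaling, the inner integrand in (3.6) is bounded by a multiple of $s^{-1/2}\min(1,s^{-r-1/2})$, the multiple depending only on $A$. This bound is decreasing and integrable. So (3.7) and dominated convergence give

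$$\delta^{-1}\Lambda^{-1/2}D_0(\tau+v/\Lambda)\to\pm F(v), \tag{4.5}$$

boundedly on the window.

Now let $t$ lie outside all windows. If $\Lambda$ is the critical scale of the nearest window, then $s_t\ge c\Lambda$. At a break point this is immediate, and at a zero it follows from $|g(t)|\ge cd(t)\ge c/\Lambda$. Hence, for large $n$,

$$s_td(t)\ge cA,\qquad\int_{\text{outside}}\frac{\mathrm dt}{s_td(t)^2}\le\frac CA. \tag{4.6}$$

These bounds also hold if $\Sigma$ is empty.

For large $A$, Lemma 3.3 shows that the far indices with $|b|\le\delta$ are exactly those with $s\ge s(y)$, where $s(y)=s_t+O\{1/d(t)\}$. By that lemma and (3.7),

$$\int_{s\ge s(y)}s^{-1/2}b_t(s,y)\,\omega(\mathrm ds)=\frac{g(t)}{rs_t^r}+O\Big(\frac\delta{s_t^{1/2}d(t)}\Big).$$

The leading term does not depend on $y$, and so it vanishes on integration against $\psi(y)$. By (4.6), the far indices contribute at most $C\delta^2/A$ to the squared norm outside the windows.

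A wavelet of a non-straddling family can reach outside its window only if $s\le C\Lambda/A$. These indices are controlled by (3.5) and Lemma 3.4(iii). Therefore

$$\lim_{A\to\infty}\limsup_n\delta^{-2}\int_{\text{outside}}D_0^2=0.$$

Together with (4.5) and Fatou's lemma, this shows that $F_\pm$ and $F_*$ lie in $L^2$, and it proves (4.4).

The terms in (4.4) are asymptotically orthogonal. Terms for different special points concentrate at different points. At a break point, $F_+$ and $F_-$ live on opposite sides. The straddling scale $\delta^{-2/(2m+1)}$ is of larger order than their scale $\delta^{-\theta}$, because $m<r$. Hence

$$\|D\|_I^2=B\delta^2+o(\delta^2). \tag{4.7}$$

Also $\int_{I\setminus U}D^2=o(\delta^2)$ for every fixed neighbourhood $U$ of $\Sigma$.

*Step 4: conclusion.* Put $X_n=X/(\sigma S^{1/2})$. By Lemma 3.1(ii), every moment of $X_n(t)$ is bounded uniformly in $t$ and $n$. For distinct $t,t'\in I\setminus\Sigma$, the variables $X_n(t)$ and $X_n(t')$ have independent centred normal limits. The limiting variance at $t$ is

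$$\varsigma(t)=\|K\|^2|g(t)|^\theta\alpha(t)/u(t).$$

Thus $\mathrm E[\{X_n(t)^2-\varsigma(t)\}\{X_n(t')^2-\varsigma(t')\}]\to0$ boundedly. Integration over $t$ and $t'$ shows that $\|X_n\|_I^2\to V$ in mean square.

Splitting $I$ into $U$ and its complement, we have

$$\mathrm E\Big|\int_IXD\Big|\le C\delta\sigma S^{1/2}\{|U|^{1/2}+o(1)\}.$$

Since $U$ can be arbitrarily small, the cross term is $o(R)$. These two facts, with (4.1) and (4.7), prove (2.4). □

**Proof of Theorem 2.2.** Choose an interval $I_0$, compact and interior to $I\setminus\Sigma$, on which $\alpha>0$. This is possible because $\alpha^{(r)}$ has only isolated zeros. By Bessel's inequality, $\|\hat\alpha_p-\alpha\|_I^2$ is at least the sum of the squared coefficient errors over the basis functions supported in $I_0$.

(i) Put $s^*=n^{1/(2r+1)}$. If $p\ge s^*$, the scaling functions contribute at least $cp\sigma^2$ in mean, by Lemma 3.1(i). Otherwise some level $2^ip$ lies in $[s^*,2s^*)$. It has at least $cs^*$ wavelets supported in $I_0$. Each has $|b|\ge c\sigma$, and its error is either $-b$ or $\xi$. Lemma 3.1 and the Paley–Zygmund inequality give $\mathrm E\min(b^2,\xi^2)\ge c\sigma^2$. In both cases the MISE is at least $cs^*\sigma^2$.

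(ii) By Lemma 3.3, there is a level $s\asymp S$ at which $c\delta\le|b|\le\delta/2$ for all wavelets supported in $I_0$. Each such coefficient is set to zero with probability tending to one. So the MISE is at least $cS\delta^2$.

(iii) Take $I_0$ close to a zero of $g$, so that $g'\ne0$ on $I_0$ and $|g|$ varies there by a factor of at least $2^{r+1/2}$. We may assume that $g>0$ on $I_0$. For large $n$ there are a level $s=2^ip$ and a point $t^*\in I_0$ with $s_{t^*}=s$.

It suffices to argue along subsequences on which $t^*\to t_0$ and $\sigma s/\delta\to a\in[0,\infty]$. Put $h=\sigma/\delta$ if $a>0$, and $h=1/s$ if $a=0$. Let $t=t^*+hv$, with $v$ bounded. By (3.8),

$$b_t(s,y)-\delta=\delta\,\frac{g'(t_0)}{g(t_0)}\Big\{hv+\frac{\bar x-y}s+o(h)\Big\}. \tag{4.8}$$

A level $s'<Q$ contributes

$$s'^{1/2}\int\psi(y)\{\eta(\hat b)-b\}\,\mathrm dy$$

to $\bar\alpha(t)-\alpha(t)$, where $b=b_t(s',y)$. For $s'\ge Q$ the term $\eta(\hat b)$ is absent. We bound the other contributions in $L^2(P)$ as follows.

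- The scaling functions and the levels $s'\le k_0/d(t)$ contribute $O(\delta)$.
- The remaining levels $s'\le s/2$ have $|b|\ge2\delta$. By (3.2) and (3.3) they contribute $O(\sigma S^{1/2})$.
- The levels $s'\ge2s$ have $|b|\le\delta/2$. By (3.3) and (3.4), their terms $\eta(\hat b)$ contribute $O(R^{1/2})$.
- By Lemma 3.3 and $\int\psi=0$, the terms $-b$ at those levels contribute $O(s^{-r-1})$.

All of these are $o(\delta S^{1/2})$. At level $s$, (4.8) gives $\|\eta(\hat b)-b-\delta\{1(\hat b>\delta)-1\}\|_2=o(\delta)$. Therefore, with a remainder tending to zero in $L^2(P)$ uniformly for bounded $v$,

$$\bar\alpha(t)-\alpha(t)=\delta s^{1/2}\{G_n(v)+o(1)\},\qquad G_n(v)=\int\psi(y)1\{b_t(s,y)+\xi_t(s,y)>\delta\}\,\mathrm dy.$$

Since $h\delta^2s\ge c\sigma\delta S$, Fatou's lemma reduces the claim to showing that $\liminf\mathrm EG_n(v)^2>0$ on some interval of $v$.

If $a=0$, the noise is negligible in (4.8). Then $G_n(v)\to\pm\Psi_0(v+\bar x)$ in probability, and the limit is non-zero on an interval.

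If $a>0$, then

$$\{b_t(s,y)-\delta\}/\sigma\to z_v(y)=\{g'(t_0)/g(t_0)\}\{v+(\bar x-y)/a\}.$$

Put $U_n=\sigma^{-1}\int\psi(y)\xi_t(s,y)\,\mathrm dy$ and $\varsigma_0=\alpha(t_0)/u(t_0)$. By Lemma 3.1(ii), the pair $(\xi_t(s,y)/\sigma,U_n)$ is asymptotically normal, with bounded moments. The first component has limiting variance $\varsigma_0$, and the limiting covariance is $\varsigma_0(\Gamma*\psi)(y)$. If $f_0$ is the $N(0,\varsigma_0)$ density, it follows that

$$\mathrm E\{G_n(v)U_n\}\to\varsigma_0\int\psi(y)(\Gamma*\psi)(y)f_0\{z_v(y)\}\,\mathrm dy.$$

The limit is continuous in $v$, and its integral over $\mathbb R$ is $\varsigma_0|g(t_0)/g'(t_0)|\,\|\Gamma\|^2>0$. It is therefore positive on an interval. The Cauchy–Schwarz inequality gives the required bound on $\mathrm EG_n(v)^2$.

Finally, $\theta<1$ and $\delta/\sigma\to\infty$. So $\sigma\delta^{1-\theta}$ is of larger order than $\sigma^{2-\theta}=n^{-2r/(2r+1)}$. □
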